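\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\gA}{\mathcal A}
\newcommand{\gN}{\mathcal N}
\newcommand{\sP}{\mathbb P}
\newcommand{\veps}{\varepsilon}
\newcommand{\ee}{{\rm e}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rd}{round}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\title{On Accounting for Multiple Local Steps under Secure Aggregation:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private federated learning, secure aggregation lets the noise of every client
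protect the samples of any one client. The main theorem of \citet{Heikkila} asserts that this holds
at each step even when the clients take several local optimization steps before aggregating. In this
paper, we show that the theorem is false as stated, so that no proof at full strength exists. It
fails for one-dimensional least squares with Gaussian noise whenever there are at least two clients
and two local steps. We give a corrected theorem whose proof is a single telescoping inequality. It
recovers the original conclusion, for arbitrary mechanisms, when the clients adapt only to earlier
aggregates. For ordinary local training it credits aggregation at the last local step alone, and we
prove that this is exactly the worst case for Gaussian noise. We also show that for smooth losses
the claimed scaling of the noise with the number of clients survives, at the price of a larger
sensitivity.
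\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning (FL; \citealt{McMahan}), clients train a model on their own data and a server
averages their updates. Differential privacy (DP; \citealt{Dwork}) is usually obtained by having the
clients add noise. If secure aggregation (SecAgg) hides everything but the sum of the updates, then
after one local step each sample is protected by the noise of all $N$ clients.

Communication is expensive, so one would like to take $S>1$ local steps per round.
\citet[Theorem~4.6]{Heikkila} states that such a round can be accounted for as $S$ steps, each
protected by the noise of all the clients. Our aim was a simpler proof of that theorem.
\emph{We do not prove it as stated, because it is false.} A client computes its next gradient at a
point that has been displaced by its own noise, and gradient descent pulls the point back. An honest
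client therefore removes noise that the accounting assumes to be protecting the others.

\paragraph{Our Contribution}
\begin{itemize}
\item We refute the theorem for all $N,S\ge2$ and all noise levels, using least squares regression,
and we locate the invalid step in its proof (Section~\ref{sec:problem}).
\item We prove a corrected theorem for arbitrary mechanisms directly from the definitions
(Theorem~\ref{thm:main}). It contains the original conclusion as the case in which no client reuses
its own unaggregated outputs. For Gaussian DP-SGD with unrestricted losses it cannot be improved, at
any sampling rate (Theorem~\ref{thm:tight}).
\item For Gaussian DP-SGD with Lipschitz gradients, we prove a bound in which every step does receive
the noise of all the clients (Theorem~\ref{thm:smooth}). It tends to the originally claimed bound as
the learning rate times the Lipschitz constant tends to zero.
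\end{itemize}

\section{Related Work}
\label{sec:related}

Calibrating the noise jointly over the clients while taking several local steps goes back to
\citet{Truex}. \citet{Malekzadeh} objected that the composition argument may then fail, since each
step starts from a local model and not from an aggregated one. Our counterexample confirms their
objection. We are not aware of an earlier counterexample, or of another proof of the theorem of
\citet{Heikkila}. The proof sketch of \citet{Noble} also adds up Gaussian variances across clients
after several local steps. Their theorem is asymptotic and uses a different sampling scheme, and we
make no claim about it here.

Several other works touch on the same issue. \citet{Auddy} note that contractive local steps
attenuate earlier noise. A recent analysis of gossip averaging \citep{Gossip} lets contributions
depend only on the data and the released view, which is the kind of condition we need in
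Theorem~\ref{thm:main}. \citet{Kirschte} obtain privacy gains from model averaging by bounding the
sensitivity of the entire local training run for regularised convex models.

Our proofs use known ideas. Exchanging one factor at a time inside the hockey-stick integral is how
\citet[Theorem~10]{Zhu} prove their composition theorem. The argument of \citet{Heikkila} passes
through two lemmas, that theorem and post-processing, whereas we carry out the exchange directly on a
suitable transcript. The tightness proof adapts the device of \citet{Annamalai}, who uses many
samples to store information in the high digits of a single DP-SGD iterate. The proof for smooth
losses combines three ingredients: the classical independence of a Gaussian sum from its residuals
(also used for distributed noise in \citealt{Rounding}), a stability recursion like that of
\citet{Hardt}, and a comparison of Gaussian mixtures due to \citet[Lemma~4.5]{Choquette}, which we
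reprove.

\section{Background}
\label{sec:background}

We consider one FL round. Client $i$ holds a data set $x_i$, and $x=(x_1,\dots,x_N)$. The data sets
are disjoint; samples carry identifiers, which the loss ignores. At step $s=1,\dots,S$, client $i$
computes $y_{i,s}=\gA_i^{(s)}(x_i;z_{i,s})$ with fresh independent randomness, where the auxiliary
value $z_{i,s}$ is determined by earlier outputs. With learning rate $\gamma$, the server receives
\begin{equation}
W(x)=-\gamma\sum_{s=1}^S Y_s,\qquad\text{where } Y_s=\sum_{i=1}^N y_{i,s}.
\end{equation}

The main example is Gaussian DP-SGD \citep{Abadi}, which is Algorithm~2 of \citet{Heikkila}. Here
$z_{i,s}$ is the local model $\theta_{i,s-1}\in\mathbb R^d$, all clients start from a common
$\theta_0$, and
\begin{equation}
\label{eq:dpsgd}
\theta_{i,s}=\theta_{i,s-1}-\gamma y_{i,s},\qquad
y_{i,s}=g_{i,s}+\xi_{i,s},\qquad
g_{i,s}=\sum_{r\in B_{i,s}}\clip_C\big(\nabla f(r;\theta_{i,s-1})\big).
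\end{equation}
The map $\clip_C$ is the projection onto the Euclidean ball of radius $C$, the noise is
$\xi_{i,s}\sim\gN(0,C^2\sigma^2I_d)$, and the minibatch $B_{i,s}$ contains each sample of $x_i$
independently with probability $q\in(0,1]$. In this case $W=\sum_i(\theta_{i,S}-\theta_0)$.

\subsection{Differential Privacy}

As in \citet{Heikkila}, we assume that densities exist, with respect to suitable reference measures.
We use one letter for a distribution and its density. Let $[a]_+=\max(a,0)$.

\begin{defn}
For $\alpha\ge0$, the hockey-stick divergence is
\[
H_\alpha(P\|Q)=\int[P-\alpha Q]_+=\sup_E\big(P(E)-\alpha Q(E)\big).
\]
A mechanism $\gA$ is $(\veps,\delta)$-DP if $H_{\ee^\veps}(\gA(x)\|\gA(x'))\le\delta$ for all
neighbours $x\simeq x'$. We write $(k,k')\preceq(P,Q)$ if $H_\alpha(k\|k')\le H_\alpha(P\|Q)$ for all
$\alpha\ge0$. The pair $(P,Q)$ is \emph{dominating} for $\gA$ \citep{Zhu} if
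$(\gA(x),\gA(x'))\preceq(P,Q)$ for all $x\simeq x'$.
\end{defn}

By homogeneity, $(k,k')\preceq(P,Q)$ says precisely that
\begin{equation}
\label{eq:dom}
\int[a\,k-c\,k']_+\le\int[aP-cQ]_+\qquad\text{for all }a,c\ge0 .
\end{equation}
Since $[-t]_+=[t]_+-t$, it is equivalent to $(k',k)\preceq(Q,P)$. It thus suffices to treat each pair
of neighbours in one order. For Gaussians,
\begin{equation}
H_{\ee^\veps}\big(\gN(\mu,1)\,\|\,\gN(0,1)\big)=h_\veps(\mu):=
\Phi\Big(\frac\mu2-\frac\veps\mu\Big)-\ee^\veps\,\Phi\Big(-\frac\mu2-\frac\veps\mu\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function, and $h_\veps$ is strictly increasing
\citep{Balle}. The same formula holds for two Gaussians with identity covariance whose means are at
distance $\mu$.

\subsection{Problem with Hidden Local States}
\label{sec:problem}

\citet{Heikkila} calls $\gA^{(s)}$ \emph{sum-dominating} if, for every $\alpha$, its worst-case
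divergence over neighbours is at least that of $x\mapsto\sum_i\gA_i^{(s)}(x_i;z_i)$, for any given
auxiliary values. A dominating pair for $\gA^{(s)}$ is then also dominating for this sum. The theorem
in question is the following.

\begin{claim}[{\citealt[Theorem~4.6]{Heikkila}}]
\label{claim}
If $\gA^{(s)}$ is sum-dominating for each $s$, then $W$ satisfies the DP guarantee obtained by
accounting for $(\gA^{(1)},\dots,\gA^{(S)})$. That is, if $(P_s,Q_s)$ is dominating for $\gA^{(s)}$,
then $W$ is $(\veps,\delta)$-DP with $\delta=H_{\ee^\veps}(\prod_sP_s\|\prod_sQ_s)$.
\end{claim}

The claim is meant to cover local training. Its proof names the state after the previous step as an
auxiliary value, and Appendix~A.2 of that paper applies it to (\ref{eq:dpsgd}). For $q=1$ and
neighbours that differ by adding or removing a sample, Example~4.3 of that paper gives at each step a
pair of Gaussians with variance $N\sigma^2$ and means $0$ and $1$. The claimed guarantee is therefore
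\begin{equation}
\label{eq:claimed}
\delta=h_\veps(\mu_0),\qquad \mu_0=\frac1\sigma\sqrt{\frac SN}=\frac{S}{\sigma\sqrt{SN}} .
\end{equation}

\begin{thm}
\label{thm:counter}
Let $N,S\ge2$, $\sigma>0$ and $\veps\ge0$. Run (\ref{eq:dpsgd}) with $d=\gamma=C=q=1$, $\theta_0=0$
and the loss $f((u,v);\theta)=\frac12(u\theta-v)^2$. If $W$ is $(\veps,\delta)$-DP, then
\[
\delta\ge h_\veps(\mu_1)>h_\veps(\mu_0),\qquad\text{where }\mu_1=\frac{S}{\sigma\sqrt{S+N-1}} .
\]
In particular, Claim~\ref{claim} is false.
\end{thm}

\begin{proof}
In $x'$, client $1$ holds the sample $(0,0)$, whose gradient is zero, and every other client holds
$n$ samples $(n^{-1/2},0)$, each with gradient $\theta/n$. In $x$, client $1$ also holds $(1,n)$,
with gradient $\theta-n$. Let $b=1$ under $x$ and $b=0$ under $x'$.

For $|\theta|\le n-1$, clipping leaves $\theta/n$ unchanged and turns $\theta-n$ into $-1$. As long
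as the iterates stay in this interval, (\ref{eq:dpsgd}) reads
\[
\theta_{1,s}=\theta_{1,s-1}+b-\xi_{1,s},\qquad
\theta_{i,s}=\theta_{i,s-1}-(\theta_{i,s-1}+\xi_{i,s})=-\xi_{i,s}\quad(i\ge2).
\]
This recursion does not involve $n$, so its solution stays in the interval with probability tending
to $1$ as $n\to\infty$. On that event,
\[
W=bS-\sum_{s=1}^S\xi_{1,s}-\sum_{i=2}^N\xi_{i,S}.
\]
Hence the law of $W$ tends to $\gN(bS,(S+N-1)\sigma^2)$ in total variation, which gives
$\delta\ge h_\veps(\mu_1)$. Finally $\mu_1>\mu_0$, because $SN-(S+N-1)=(S-1)(N-1)>0$.
\end{proof}

\begin{example}[Twelve samples]
Take $N=S=2$, $\sigma=\veps=1$ and $n=10$. The claimed $\delta$ is $h_1(1)\approx0.127$. Up to an
error below $10^{-14}$ in total variation, $W(x)\sim\gN(2,3)$ and $W(x')\sim\gN(0,3)$. So
$\sP(W(x)>2.5)\approx0.386$, while the claim bounds this probability by
$\ee\cdot\sP(W(x')>2.5)+\delta\approx0.329$.\footnote{The slack of a R\'enyi accountant does not save
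the claim. It reports $\veps\sim\mu_0\sqrt{2\log(1/\delta)}$ as $\delta\to0$, while
Theorem~\ref{thm:counter} forces $\veps\ge(1-o(1))\mu_1\sqrt{2\log(1/\delta)}$.}
\end{example}

Small curvature does not help either. If the samples $(n^{-1/2},0)$ are replaced by
$(\sqrt{\kappa/n},0)$ with $0<\kappa\le1$, each client $i\ge2$ contributes variance
$\sigma^2\sum_{t=0}^{S-1}(1-\kappa)^{2t}<S\sigma^2$, and (\ref{eq:claimed}) fails again.

The invalid step is Lemma~4.4 of \citet{Heikkila}, which applies adaptive composition to
$(Y_1,\dots,Y_S)$. Composition needs a bound on the law of $Y_s$ given $Y_1,\dots,Y_{s-1}$.
Sum-domination bounds the law of $Y_s$ given the local states, taken to be the same under $x$ and
$x'$. But the earlier sums do not determine the local states. In the recursion above with $N=2$, we
have $Y_1=-b+\xi_{1,1}+\xi_{2,1}$ and $\theta_{2,1}=-\xi_{2,1}$, so
$\mathbb E[\theta_{2,1}\mid Y_1]=-(Y_1+b)/2$. Given $Y_1$, the state of client $2$ depends on the
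data of client $1$.

\subsection{Trust Model}

We keep the trust model of \citet{Heikkila}: all clients follow the protocol, the aggregator is
ideal, and the adversary sees only $W$. Our lower bounds use neither collusion nor misbehaviour.

\section{Corrected Privacy Accounting for Multiple Local Steps}
\label{sec:main}

We first state the corrected theorem, then consider how the noise scales with $N$, and finally prove
tightness. Fix neighbours $x,x'$.

\begin{defn}[Transcript]
For a set of steps $R\subseteq\{1,\dots,S\}$, let $V_s=(y_{1,s},\dots,y_{N,s})$ if $s\in R$, and
$V_s=Y_s$ otherwise. We call $R$ \emph{sufficient} if each $z_{i,s}$ is a function of
$V_1,\dots,V_{s-1}$ that does not depend on the data.
\end{defn}

In words, $R$ contains the steps whose individual outputs are used again later. The set
$R=\{1,\dots,S-1\}$ is always sufficient. The empty set is sufficient if the auxiliary values are
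fixed in advance or depend only on earlier sums.

\begin{assumption}
\label{ass}
For all fixed auxiliary values $z_1,\dots,z_N$:
\begin{enumerate}
\item[(a)] if $s\notin R$, then
$\big(\sum_i\gA_i^{(s)}(x_i;z_i),\ \sum_i\gA_i^{(s)}(x'_i;z_i)\big)\preceq(P_s,Q_s)$;
\item[(b)] if $s\in R$, then $x$ and $x'$ differ at a single client $j$, and
$\big(\gA_j^{(s)}(x_j;z_j),\ \gA_j^{(s)}(x'_j;z_j)\big)\preceq(P_s,Q_s)$.
\end{enumerate}
\end{assumption}

Thus a step outside $R$ may use a dominating pair of a sum-dominating mechanism, while a step in $R$
uses a dominating pair of the local mechanism.

\begin{thm}
\label{thm:main}
If $R$ is sufficient and Assumption~\ref{ass} holds, then
\[
\big(W(x),W(x')\big)\preceq\Big(\prod_{s=1}^SP_s,\ \prod_{s=1}^SQ_s\Big).
\]
\end{thm}

\begin{proof}
Let $k_s$ and $k'_s$ be the densities of $V_s$ given $V_1,\dots,V_{s-1}$ under $x$ and $x'$. The
conditioning fixes the same auxiliary values in both cases, so $(k_s,k'_s)\preceq(P_s,Q_s)$. (For
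$s\in R$, the clients other than $j$ contribute a common factor that integrates to one.) For
$\alpha\ge0$ and $0\le s\le S$, put
\[
I_s=\int\Big[\,k_1\cdots k_s\,P_{s+1}\cdots P_S-\alpha\,k'_1\cdots k'_s\,Q_{s+1}\cdots Q_S\Big]_+ ,
\]
where the $t$th factor of each product is a density in the $t$th variable. The $s$th variable occurs
only in $k_s$ and $k'_s$. Integrating it first and applying (\ref{eq:dom}) gives $I_s\le I_{s-1}$.
Since $W$ is a function of $(V_1,\dots,V_S)$, every event $E$ satisfies
\[
\sP(W(x)\in E)-\alpha\,\sP(W(x')\in E)\le I_S\le I_0=H_\alpha\Big(\prod_sP_s\,\Big\|\,\prod_sQ_s\Big).
\qedhere
\]
\end{proof}

For $R=\varnothing$ this is the conclusion of Claim~\ref{claim}, for any mechanisms and any
neighbourhood relation. The same proof gives that conclusion if sum-domination is strengthened to a
hypothesis on the law of $Y_s$ given the earlier sums, since only $(k_s,k'_s)\preceq(P_s,Q_s)$ is
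used. By Theorem~\ref{thm:counter}, local DP-SGD does not satisfy this stronger hypothesis with
variance $N\sigma^2$.

\begin{example}[Gaussian DP-SGD]
\label{ex:gauss}
Let $x$ be $x'$ with one sample added, and write
\[
P_\sigma=(1-q)\gN(0,\sigma^2)+q\gN(1,\sigma^2),\qquad Q_\sigma=\gN(0,\sigma^2).
\]
At a fixed model, let $Cv$ be the clipped gradient of the added sample, so that $\|v\|\le1$, and let
$G$ be the random minibatch sum over the remaining samples of its client. The randomised map
$t\mapsto G+Ctv+\gN(0,C^2\sigma^2(I_d-vv^\top))$ sends $P_\sigma$ and $Q_\sigma$ to the laws of the
local output under $x$ and $x'$. Randomised maps do not increase $H_\alpha$, so (b) holds with
$(P_\sigma,Q_\sigma)$. In the same way, (a) holds with $(P_{\sigma\sqrt N},Q_{\sigma\sqrt N})$. Taking
$R=\{1,\dots,S-1\}$ gives
\begin{equation}
\label{eq:correct}
\big(W(x),W(x')\big)\preceq
\big(P_\sigma^{\,S-1}\times P_{\sigma\sqrt N},\ Q_\sigma^{\,S-1}\times Q_{\sigma\sqrt N}\big).
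\end{equation}
For $q=1$, this means $\delta=h_\veps\big(\sqrt{S-1+1/N}/\sigma\big)$.
\end{example}

\citet[Theorem~4.7]{Heikkila} deduces from Claim~\ref{claim} that $\sigma$ may be taken of order
$1/\sqrt N$. The bound (\ref{eq:correct}) does not give this for $S\ge2$, but the scaling can be
restored under a smoothness assumption.

\begin{thm}
\label{thm:smooth}
Consider (\ref{eq:dpsgd}), and let $x$ be $x'$ with one sample added. Assume that for every $i$ and
every $B\subseteq x'_i$, the map $\theta\mapsto\sum_{r\in B}\clip_C(\nabla f(r;\theta))$ is
$L$-Lipschitz. For $b\in\{0,1\}^S$, let $\pi_b=\prod_sq^{b_s}(1-q)^{1-b_s}$ and define
$w^b\in\mathbb R^S$ by
\[
w_s^b=b_s+2\gamma L\sum_{t<s}w_t^b .
\]
Then
\[
\big(W(x),W(x')\big)\preceq\Big(\sum_b\pi_b\,\gN(w^b,N\sigma^2I_S),\ \gN(0,N\sigma^2I_S)\Big).
\]
\end{thm}

\begin{proof}
The residuals $\eta_{i,s}=\xi_{i,s}-\frac1N\sum_l\xi_{l,s}$ are independent of the noise sums
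$\sum_l\xi_{l,s}$, since they are jointly Gaussian and uncorrelated with them. Condition on all the
residuals and on the minibatch choices of all samples in $x'$. These have the same law under $x$ and
$x'$, so it is enough to prove the bound conditionally. Let $b_s$ indicate that the added sample is
used at step $s$. Then $b$ has law $\pi$ under $x$, and $b=0$ under $x'$.

The update (\ref{eq:dpsgd}) can be written as
\[
\theta_{i,s}=\theta_{i,s-1}-\gamma\Big(g_{i,s}-\frac1N\sum_lg_{l,s}+\frac{Y_s}N+\eta_{i,s}\Big).
\]
So $b$ and $Y_1,\dots,Y_{s-1}$ now determine the models $\theta^b_{i,s-1}$ and the gradients
$g^b_{i,s}$. Given them, $Y_s$ is Gaussian with mean $m_s^b=\sum_ig^b_{i,s}$ and covariance
$NC^2\sigma^2I_d$. Compare $b$ with $0$ at the same values of the sums, and put
$e_s=\sum_i\|g^b_{i,s}-g^0_{i,s}\|$. The terms $Y_s/N+\eta_{i,s}$ cancel in the difference of the
updates, so
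\[
e_s\le Cb_s+L\sum_i\|\theta^b_{i,s-1}-\theta^0_{i,s-1}\|\le Cb_s+2\gamma L\sum_{t<s}e_t .
\]
By induction, $\|m_s^b-m_s^0\|\le e_s\le Cw_s^b$.

Let $\varphi_d$ be the density of $\gN(0,NC^2\sigma^2I_d)$. For $a_b,c\ge0$ and $\|v_b\|\le\rho_b$,
\begin{equation}
\label{eq:mix}
\int\Big[\sum_ba_b\varphi_d(y-v_b)-c\varphi_d(y)\Big]_+dy\le
\int\Big[\sum_ba_b\varphi_1(u-\rho_b)-c\varphi_1(u)\Big]_+du .
\end{equation}
To see this, let $E$ be the set where the left integrand is positive, and choose a half-line
$J=(\tau,\infty)$, $\tau\in[-\infty,\infty]$, with $\int_J\varphi_1=\int_E\varphi_d$. For every $b$,
the Neyman--Pearson lemma gives
$\int_E\varphi_d(y-v_b)\,dy\le\int_J\varphi_1(u-\|v_b\|)\,du\le\int_J\varphi_1(u-\rho_b)\,du$, and
(\ref{eq:mix}) follows.

Now put
\[
I_s=\int\Big[\sum_b\pi_b\prod_{t\le s}\varphi_d(Y_t-m_t^b)\prod_{t>s}\varphi_1(u_t-Cw_t^b)
-\alpha\prod_{t\le s}\varphi_d(Y_t-m_t^0)\prod_{t>s}\varphi_1(u_t)\Big]_+ .
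\]
Integrating $Y_s$ first and applying (\ref{eq:mix}) with $v_b=m_s^b-m_s^0$ and $\rho_b=Cw^b_s$ gives
$I_s\le I_{s-1}$. Here $I_S$ is the conditional divergence of $(Y_1,\dots,Y_S)$, which bounds that of
$W$. After rescaling by $C$, $I_0$ is the divergence of the stated pair.
\end{proof}

This bound depends on $N$ and $\sigma$ only through $N\sigma^2$, so for fixed $S$, $q$ and $\gamma L$
the required $\sigma$ is $\mathcal O(1/\sqrt N)$. At $L=0$ we have $w^b=b$, and the pair is
$(P_{\sigma\sqrt N}^{\,S},Q_{\sigma\sqrt N}^{\,S})$, as in Claim~\ref{claim}. For $q=1$ we have
$w_s=(1+2\gamma L)^{s-1}$, so (\ref{eq:claimed}) becomes valid once $\mu_0$ is multiplied by
$(1+2\gamma L)^{S-1}$. Note that $L$ refers to a sum of gradients: with $\beta$-smooth losses and at
most $n$ samples per client, one may take $L=n\beta$.

Without an assumption on the loss, nothing better than Theorem~\ref{thm:main} is true.

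\begin{thm}
\label{thm:tight}
Let $N,S\ge1$, $\sigma>0$, $q\in(0,1]$ and $\alpha\ge0$. For (\ref{eq:dpsgd}) with $d=\gamma=C=1$ and
$\theta_0=0$,
\[
\sup H_\alpha\big(W(x)\|W(x')\big)=
H_\alpha\big(P_\sigma^{\,S-1}\times P_{\sigma\sqrt N}\,\big\|\,
Q_\sigma^{\,S-1}\times Q_{\sigma\sqrt N}\big).
\]
The supremum is over pairs in which $x$ is $x'$ with one sample added, and over continuous piecewise
quadratic losses, with right derivatives used at the breakpoints.
\end{thm}

\begin{proof}
The upper bound is (\ref{eq:correct}). For the lower bound, we make client $1$ store its history in
the digits of its model, while the others cancel their noise as before.

Let $\rd(t)=\lfloor t+\frac12\rfloor$, fix an integer $K\ge1$, and put $T(\theta)=K\rd(K\theta)$. In
$x'$, client $1$ holds $n$ samples with gradient $(\theta-T(\theta))/(qn)$, and every other client
holds $n$ samples with gradient $\theta/(qn)$. In $x$, client $1$ also holds a sample with gradient
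$-1$. The losses are antiderivatives of these functions. Let $b_s$ indicate that the added sample is
used at step $s$, and put
\[
U_s=b_s-\xi_{1,s}\quad(s<S),\qquad U_S=b_S-\sum_{i=1}^N\xi_{i,S},\qquad
a_0=0,\qquad a_s=T(a_{s-1})+U_s .
\]
The laws of $U=(U_1,\dots,U_S)$ under $x$ and $x'$ are the two products in the statement.

Let $n\to\infty$. Each minibatch size divided by $qn$ tends to $1$ in probability. Also, $T$ is almost
surely continuous at $a_s$, since $a_0=0$ and the later $a_s$ have densities. By induction on $s$,
clipping is inactive with probability tending to $1$, and in probability
\[
\theta_{1,s}\to T(a_{s-1})+b_s-\xi_{1,s},\qquad \theta_{i,s}\to-\xi_{i,s}\quad(i\ge2).
\]
The first limit equals $a_s$ for $s<S$. Summing over the clients at $s=S$ gives $W\to a_S$.

We next decode $U$ from $a_S$. Set $\hat a_S=a_S$, and for $s=S,\dots,1$ set
\[
M_s=K\rd(\hat a_s/K),\qquad \hat U_s=\hat a_s-M_s,\qquad \hat a_{s-1}=M_s/K^2 .
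\]
Suppose $\max_s|U_s|<K/2-1$. If $|\hat a_s-a_s|\le1/(2K)$, then $T(a_{s-1})$ is the multiple of $K$
nearest to $\hat a_s$, so $M_s=T(a_{s-1})$. It follows that $|\hat U_s-U_s|\le1/(2K)$ and
$|\hat a_{s-1}-a_{s-1}|\le1/(2K)$. By downward induction these bounds hold for all $s$. Hence
$\hat U\to U$ almost surely as $K\to\infty$.

On Euclidean space, $H_\alpha(P\|Q)$ is the supremum of $\int\psi\,dP-\alpha\int\psi\,dQ$ over
continuous $\psi$ with values in $[0,1]$. It is therefore lower semicontinuous under weak convergence.
Since $\hat U$ is a function of $a_S$, for every $K$ we get
\[
\sup H_\alpha\big(W(x)\|W(x')\big)\ge H_\alpha\big(a_S(x)\|a_S(x')\big)
\ge H_\alpha\big(\hat U(x)\|\hat U(x')\big).
\]
As $K\to\infty$, the lower limit of the right side is at least $H_\alpha(U(x)\|U(x'))$.
\end{proof}

For $S\ge2$ the worst case is thus at least as bad as $S-1$ steps with no aggregation, however large
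$N$ is. In particular, the $1/\sqrt N$ scaling of \citet[Theorem~4.7]{Heikkila} cannot hold uniformly
over losses and data sets.

\section{Numerical Comparison}
\label{sec:numbers}

Table~\ref{table} evaluates the formulas above for Gaussian noise and $q=1$. The last three rows take
$N$ and $S$ from the experiments of \citet{Heikkila}. Those experiments use subsampling, Skellam noise
and particular losses, so the table shows the size of the gap in the accounting and does not measure
the leakage of the models trained there.

\begin{table}[htb]
\centering
\caption{Values of $\sigma\mu$ for one round, where $\delta=h_\veps(\mu)$. Smaller values mean more
privacy.}
\label{table}
\medskip
\begin{tabular}{|cc|c|c|c|c|}
\hline
 & & Claimed & Least squares, at least & Exact worst case & No aggregation\\
$N$ & $S$ & $\sqrt{S/N}$ & $S/\sqrt{S+N-1}$ & $\sqrt{S-1+1/N}$ & $\sqrt S$\\
\hline
2 & 2 & 1.00 & 1.15 & 1.22 & 1.41\\
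10 & 11 & 1.05 & 2.46 & 3.18 & 3.32\\
10 & 19 & 1.38 & 3.59 & 4.25 & 4.36\\
51 & 20 & 0.63 & 2.39 & 4.36 & 4.47\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

A step can be credited with the noise of all the clients when its individual outputs are not used
again. Under this condition the conclusion of \citet{Heikkila} has a proof of a few lines. Local
DP-SGD meets the condition only at its last step, and the claimed guarantee fails already for least
squares. Privacy budgets computed from Claim~\ref{claim} with several local steps therefore need to
be recomputed. Theorem~\ref{thm:main} does this for any mechanism, and Theorem~\ref{thm:smooth}
recovers most of the claimed gain for Gaussian noise when $\gamma LS$ is small. The latter proof
relies on the independence of Gaussian sums and residuals, and we have not proved an analogue for
the discrete mechanisms used in practical SecAgg protocols.

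\end{document}
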